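\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.1in]{geometry}
\allowdisplaybreaks

\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}^2}
\newcommand{\PN}{P_{\mathcal N}}
\newcommand{\PM}{P_{\mathcal M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rec}{rec}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Sample Optimality of Progressive Hedging Algorithms for Long-horizon
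Multi-stage Stochastic Convex Programs at Fixed Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many conditionally simulated scenarios an online policy needs
per decision in a multi-stage convex program, when the accuracy $\eps$ is fixed
and the number $N$ of stages grows. For $G$-Lipschitz costs with an optimal
policy of $\cL$-norm at most $R$, this number has order exactly $N^k$ whenever
$GR/(2k+3)<\eps<GR/(2k+1)$ and $k\ge1$. The same law, with other explicit
thresholds, is proved for unconstrained smooth convex and smooth strongly convex
programs with a bounded primal-dual solution. The lower bounds hold for all
algorithms, already with one scalar decision per stage on the binomial tree. They
are attained by nested simulation of an over-relaxed progressive hedging
algorithm (PHA), which carries an inertial term in the smooth convex case. For
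monotone stochastic variational inequalities with a bounded primal-dual solution
and decisions of unrestricted dimension, a Halpern-type PHA attains the optimal
exponent of $N$ for the residual, up to an additive $5/2$.
\end{abstract}

\textbf{Key words:} Multi-stage stochastic variational inequality; multi-stage
stochastic programming; progressive hedging algorithm; sample complexity; secret
sharing.

\vspace{0.5em}

\textbf{AMS subject classifications:} 65K15; 90C15; 90C25; 90C60

\section{Introduction}

Multi-stage stochastic variational inequalities (SVIs for short), introduced by
Rockafellar and Wets \cite{RW17}, describe decisions that are taken one after
another while information accumulates. They include the optimality conditions of
multi-stage convex programs and of discretized convex stochastic control
problems. In a general probability space they are infinite-dimensional, and even
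one coin toss per stage produces $2^N$ scenarios over $N$ stages. Enforcing
nonanticipativity takes one conditional expectation for each stage. On a long
horizon these expectations can usually only be simulated.

The progressive hedging algorithm (PHA for short) was proposed for stochastic
programs in \cite{RW91} and extended to monotone SVIs by Rockafellar and Sun
\cite{RS19}. It is a proximal point method, so it can be combined with
over-relaxation \cite{EB92}, inertia \cite{AA01} and Halpern's anchoring
\cite{H67}. Chen, Huang and Zhang \cite{CHZ24} combined all three, proved strong
convergence in general probability spaces, and observed a speed-up numerically.
Their analysis treats the conditional expectations as exact, whereas their
control example computes them by the Monte Carlo method. This raises two
questions. How many simulated scenarios does a well-tuned PHA need? Can any other
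algorithm do with fewer?

The classical bounds are exponential in $N$, both for sample average
approximation (Shapiro and Nemirovski \cite{SN05}) and for dynamic stochastic
approximation (Lan and Zhou \cite{LZ21}). At fixed accuracy one can do better by
evaluating a few iterations recursively, only along the histories where they are
needed. In this way Chen and Goldberg \cite{CG18} solved optimal stopping
problems with $N^{O(1/\eps)}$ simulations. Zhang and Jaillet \cite{ZJ25} treated
convex costs that couple only consecutive decisions, and Cetin, Chen and Goldberg
\cite{CCG25} treated packing problems. At fixed relative accuracy, both obtain a
cost per decision that is independent of $N$. As explained in \cite{CCG25}, the
plain recursion for $k$ gradient steps costs about $N^k$, and special structure is
used to remove this factor. These works do not decide whether it can be removed
for general convex costs.

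In this paper, we show that it cannot, and we find the exact exponent. Consider
the thresholds
\begin{equation}\label{thresholds}
\eps_k=\frac{GR}{2k+1},\qquad
\eps_k=\frac{LR^2}{2}\tan^2\frac{\pi}{4(k+1)},\qquad
\eps_k=R\Big(\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}\Big)^k .
\end{equation}
The first refers to the optimality gap for $G$-Lipschitz convex costs, with $R$
bounding the norm of a solution. The second refers to the gap for $L$-smooth
convex costs, and the third to the distance from the solution for $L$-smooth,
$\mu$-strongly convex costs. In these two cases nonanticipativity is the only
constraint and $R$ bounds a primal-dual solution. In all three cases we prove,
for $k\ge1$, that
\[
\eps_{k+1}<\eps<\eps_k\quad\Longrightarrow\quad
\Theta(N^k)\text{ scenarios per decision are necessary and sufficient.}
\]
Here $\eps_k$ is the guarantee of $k$ iterations of a suitable PHA. Thus each
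iteration costs a factor $N$, and no algorithm can buy the same progress more
cheaply. For smooth convex costs the optimal method is a new inertial PHA with
varying penalties. For monotone SVIs and residual $\eps\le R/4$, the exponent lies
between $R/\eps-7/2$ and $R/\eps-1$, and the upper bound comes from a Halpern-type
PHA.

The lower bounds allow unlimited computation and full knowledge of every sampled
scenario. The classical chain constructions \cite{NY83,AS15} hide directions
inside a black box, so they do not apply directly. We hide them in the scenario
tree instead, by a secret sharing scheme whose shares are read off the branches
that a path does \emph{not} take. Some restrictions should be noted. The constants
depend on the relative accuracy and are very large for scalar decisions. The hard
costs couple many stages at once and are not quadratic. The lower bound for
monotone SVIs uses decisions of very high dimension.

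Section 2 collects known results and defines the sampling model. Section 3
presents the algorithms, proves the upper bounds and states the main theorems.
Section 4 gives the examples that prove the lower bounds. They rest on one
combinatorial theorem, which is proved in Section 5.

\section{Preliminaries}

We first list the known results that will be used, and then describe the problems
and the policies.

\subsection{Convex and Variational Analysis}

The Euclidean norm is $|\cdot|$, the projection onto a closed convex set $D$ is
$\Pi_D$, and $N_D$ is its normal cone. For a maximal monotone operator $B$ on
$\R^n$ and $r>0$, put $J_r=(I+r^{-1}B)^{-1}$. A convex function is $L$-smooth if
its gradient is $L$-Lipschitz.

\begin{lemma}\label{known}
\begin{enumerate}[(i)]
\item \cite{BC17} The maps $J_r$, $I-J_r$ and $2J_r-I$ are nonexpansive. Every
nonexpansive self-map of $\R^n$ equals $2J_1-I$ for some maximal monotone $B$.
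\item \cite{K34} A nonexpansive map from a subset of a Euclidean space into a
Euclidean space has a nonexpansive extension to the whole space.
\item \cite{BC17} If $f$ is convex and $1$-smooth, then
$f(x)=\min_q\{\chi(q)+\frac12|x-q|^2\}$ for a proper closed convex $\chi$. The
minimizer is $q=x-\nabla f(x)$, and $\nabla f(x)\in\partial\chi(q)$.
\item \cite{GB17} If $B=\nabla f$, where $f$ is $L$-smooth and $\mu$-strongly
convex, and $r=\sqrt{\mu L}$, then $2J_r-I$ has Lipschitz constant
$\rho:=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$.
\item \cite{L21} Let $T$ be a nonexpansive self-map of a Hilbert space with a fixed
point $u^*$. If $u^0=0$ and $u^j=\frac{j}{j+1}Tu^{j-1}$, then
$\norm{u^k-Tu^k}\le2\norm{u^*}/(k+1)$.
\end{enumerate}
\end{lemma}

\subsection{Multi-stage SVIs and Sampling Policies}

A scenario is a sequence $\omega=(\xi_1,\dots,\xi_N)$ of observations in standard
Borel spaces. The law of $\omega$ on the scenario space $\Omega$ is arbitrary. Let
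$\mathscr F_i=\sigma(\xi_1,\dots,\xi_i)$, with $\mathscr F_0$ trivial. Let $\cL$ be
the space of square-integrable random vectors $x=(x_0,\dots,x_{N-1})$, where
$x_i$ takes values in $\R^{n_i}$ and $n=\sum_in_i$. Its norm is $\norm\cdot$. Put
\[
\cN=\{x\in\cL\mid x_i\text{ is $\mathscr F_i$-measurable for all }i\},\qquad
\cM=\cN^\perp,\qquad \Theta=\PN-\PM .
\]
Thus $(\PN x)_i=\E[x_i|\mathscr F_i]$, and $\Theta$ is a linear isometry with
$\Theta^2=I$.

Each scenario carries a maximal monotone operator $B(\omega)$ with jointly
measurable resolvent $J_r(\cdot,\omega)$. Operators and resolvents act on $\cL$
scenario by scenario. The multi-stage SVI in extensive form is
\begin{equation}\label{SVI}
x^*\in\cN,\qquad y^*\in\cM,\qquad -y^*\in B(x^*)\quad\text{a.s.}
\end{equation}
For a convex cost $f(\cdot,\omega)$ and $B=\partial f$, a solution $x^*$ minimizes
$\E f(x)$ over $\cN$. Costs are always jointly measurable, with $f(0,\cdot)$
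integrable.

\begin{definition}
A \emph{simulator call} takes any history $(\xi_1,\dots,\xi_i)$ with $0\le i<N$. It
returns an independent continuation $\omega$ from the conditional law, together
with the complete data (cost, operator, constraints) of that scenario. A
\emph{policy with budget $Q$} chooses $x_i$ at stage $i$ from the observed history,
the results of its earlier calls, and at most $Q$ new adaptive calls. It knows the
problem class and has no other access to the problem.
\end{definition}

We call the randomness of the policy and the simulator the \emph{seed}. For a
fixed seed, a policy defines a nonanticipative random vector $x$. The
\emph{error of the policy} is the mean over the seed of the quantity $\Err(x)$
defined in the next section. The \emph{binomial tree} is $\Omega=\{0,1\}^N$ with
the uniform law.

\section{Algorithm and Complexity Analysis}

In this section, we introduce the algorithms and state the main results. We
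consider four problem classes, each with its own error.

\begin{enumerate}
\item[(A1)] Minimize $\E f(x)$ over $x\in\cN$ with $x\in C=\prod_iC_i$ a.s., where
$C_i$ is an $\mathscr F_i$-measurable nonempty closed convex set. The cost
$f(\cdot,\omega)$ is convex and $G$-Lipschitz, and some minimizer satisfies
$\norm{x^*}\le R$. Here $\Err(x)=\E[f(x)-f(x^*)]$ for feasible $x$, and $+\infty$
otherwise.
\item[(A2)] $B=\nabla f$ with $f(\cdot,\omega)$ convex and $L$-smooth, and
\eqref{SVI} has a solution with $\norm{x^*}^2+\norm{y^*}^2/L^2\le R^2$. Here
$\Err(x)=\E[f(x)-f(x^*)]$.
\item[(A3)] $B=\nabla f$ with $f(\cdot,\omega)$ $L$-smooth and $\mu$-strongly convex,
$0<\mu<L$, and \eqref{SVI} has a solution with
$\norm{x^*}^2+\norm{y^*}^2/(\mu L)\le R^2$. Here $\Err(x)=\norm{x-x^*}$.
\item[(A4)] $B=F+N_C$ with $F(\cdot,\omega)$ continuous and monotone and $C(\omega)$
nonempty, closed and convex. For a given $r>0$, \eqref{SVI} has a solution with
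$\norm{x^*}^2+\norm{y^*}^2/r^2\le R^2$. Here
$\Err(x)=\inf_{y\in\cM}\norm{x-J_r(x-r^{-1}y)}$, the PHA residual with the best
multiplier.
\end{enumerate}

For (A1)--(A3) let $\eps_k$ be the respective number in \eqref{thresholds}, and for
(A4) let $\eps_k=R/(k+1)$. Rescaling the variables and the data shows that only
$\eps/\eps_0$ matters, together with $L/\mu$ in (A3). We normalize the other
constants freely.

In case (A1) we use $B=\partial\tilde f$, where
$\tilde f(x)=\min_{z\in C}\{f(z)+G|x-z|\}$, and we project each final decision onto
$C_i$. The function $\tilde f$ is convex and $G$-Lipschitz. Since
$|\Pi_Cx-z|\le|x-z|$ for $z\in C$, we have $f(\Pi_Cx)\le\tilde f(x)$, with equality
on $C$. The projection preserves $\cN$. In the upper bounds we may therefore
read $\Err(x)$ as $\E[\tilde f(x)-\tilde f(x^*)]$.

\begin{algorithm}[H]
\caption{Over-relaxed PHA with Anchoring and Inertia}\label{alg1}
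\begin{algorithmic}
\STATE \textbf{Step 0.} Set $x^0=y^0=\tilde y^0=0$. Perform Steps 1--4 for
$j=1,\dots,k$.
\STATE \textbf{Step 1.} $\hat y^j=y^{j-1}+\theta_j(y^{j-1}-\tilde y^{j-1})$.
\STATE \textbf{Step 2.} $z^j=J_{r_j}(x^{j-1}-r_j^{-1}\hat y^j)$.
\STATE \textbf{Step 3.}
$x^j=(1-\alpha_j)\big[x^{j-1}+2(1+\theta_j)(\PN z^j-x^{j-1})\big]$.
\STATE \textbf{Step 4.} With $d^j=\hat y^j+r_j\PM z^j-y^{j-1}$, set
\[
y^j=(1-\alpha_j)(y^{j-1}+\beta_jd^j),\qquad
\tilde y^j=\tilde y^{j-1}+\gamma_jd^j .
\]
\end{algorithmic}
\end{algorithm}

The parameters and the output $\bar x$ are given in Table \ref{tab}, where
\begin{equation}\label{trig}
\psi=\frac{\pi}{4(k+1)},\quad c=\tan\psi,\quad\varphi_j=2j\psi,\quad
\sigma_j=\frac{\sin\varphi_j}{c},\quad c_j=2c\sin\varphi_j .
\end{equation}
Note that $\sigma_j\ge2\cos^2\psi>1$ for $1\le j\le k$.

\begin{table}[H]
\centering
\caption{Parameters and output of Algorithm \ref{alg1}}\label{tab}
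\vspace{0.5em}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lcccccc}
\toprule
 & $r_j$ & $\alpha_j$ & $\beta_j$ & $\gamma_j$ & $\theta_j$ & $\bar x$\\
\midrule
(A1) & $G/R$ & $0$ & $2$ & $0$ & $0$ & $\frac{2}{2k+1}\sum_{j=1}^kx^j$\\
(A2) & $L\theta_j$ & $0$ & $\frac{2\sigma_j}{\sigma_j+\cos\varphi_j}$ &
$\beta_j\cos\varphi_j$ & $\frac1{\sigma_j-1}$ &
$cx^k+\frac12\sum_{j=1}^kc_j(x^{j-1}+x^j)$\\
(A3) & $\sqrt{\mu L}$ & $0$ & $2$ & $0$ & $0$ & $x^k$\\
(A4) & $r$ & $\frac1{j+1}$ & $2$ & $0$ & $0$ & $x^k$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
In cases (A1), (A3) and (A4), Algorithm \ref{alg1} is the method of \cite{CHZ24}
with exact subproblems, no inertia, and the limiting relaxation parameter $2$. The
bounds below for (A3) and (A4) follow at once from \cite{GB17} and \cite{L21}. The
bound for (A1) sharpens the usual ergodic $O(1/k)$ estimate (cf.\ \cite{DY16}) by
a final half step. In (A2) the order $k^{-2}$ is familiar from accelerated
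gradient methods (cf.\ \cite{KF16}). The parameters in Table \ref{tab} are needed
for the exact constant, which determines the exponent of $N$.
\end{remark}

\begin{theorem}\label{rates}
In each of the cases (A1)--(A4) and for every $k\ge1$, $\Err(\bar x)\le\eps_k$.
\end{theorem}

\begin{proof}
We have $x^j\in\cN$ and $y^j,\tilde y^j\in\cM$, and
$g^j:=r_j(x^{j-1}-z^j)-\hat y^j$ belongs to $B(z^j)$. The proof has three steps.

Step 1. Cases (A3) and (A4). Outside case (A2) the penalty is a constant $r$. Put
$u^j=x^j-r^{-1}y^j$ and $T=\Theta(2J_r-I)$. Then Algorithm \ref{alg1} reads
\begin{equation}\label{PR}
z^j=J_ru^{j-1},\qquad u^j=(1-\alpha_j)Tu^{j-1}.
\end{equation}
The point $u^*=x^*-r^{-1}y^*$ is fixed by $T$, and $\norm{u^*}\le R$. For (A3),
Lemma \ref{known}(iv) gives $\norm{x^k-x^*}\le\norm{u^k-u^*}\le\rho^kR$. For (A4),
combine Lemma \ref{known}(v) with the identity
\begin{equation}\label{resid}
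\Theta(u-Tu)=2(\PN u-J_ru),\qquad u\in\cL .
\end{equation}

Step 2. Case (A1). By \eqref{PR}, $u^{j-1}=z^j+g^j/r$ and $\Theta u^j=z^j-g^j/r$.
Since $\Theta x^*=x^*$,
\[
\E[\tilde f(z^j)-\tilde f(x^*)]\le\E\inner{g^j}{z^j-x^*}
=\frac r4\big(\norm{u^{j-1}-x^*}^2-\norm{u^j-x^*}^2\big).
\]
Moreover,
\[
\frac12\E[\tilde f(u^k)-\tilde f(x^*)]\le\frac G2\norm{u^k-x^*}
\le\frac r4\norm{u^k-x^*}^2+\frac{G^2}{4r}.
\]
The right-hand sides add up to at most $rR^2/4+G^2/(4r)=GR/2$. From
$z^j=\frac12(u^{j-1}+\Theta u^j)$ and $u^0=0$ we get
$\sum_{j=1}^kz^j+\frac12u^k=\sum_{j=1}^kx^j=(k+\frac12)\bar x$. Jensen's inequality
yields $\Err(\bar x)\le GR/(2k+1)$.

Step 3. Case (A2). Let $L=1$, and put $\lambda_j=\cos((2j+1)\psi)/\cos\psi$. Then
$\lambda_0=1$, $\lambda_k=c$ and $\lambda_{j-1}-\lambda_j=c_j$, so
$c+\sum_{j=1}^kc_j=1$. Since $\lambda_j=\cos\varphi_j-c\sin\varphi_j$ and
$\beta_j(\sin\varphi_j+c\cos\varphi_j)=2\sin\varphi_j$, we have
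\begin{equation}\label{ident}
\beta_j-\lambda_j\gamma_j=c_j\sigma_j,\qquad
(1+c^2)\gamma_j-\lambda_j\beta_j=c_j,\qquad
\beta_j\sigma_j+\gamma_j=2\sigma_j .
\end{equation}
Put $q^j=z^j-g^j$, $q^*=x^*+y^*$ and $\bar q=cq^*+\sum_jc_jq^j$. In each scenario,
Lemma \ref{known}(iii) and convexity give
$\chi(\bar q)\le\chi(q^*)+\sum_jc_j\inner{g^j}{q^j-q^*}$. Also
$f(\bar x)\le\chi(\bar q)+\frac12|\bar x-\bar q|^2$ and
$f(x^*)=\chi(q^*)+\frac12|y^*|^2$. Hence, with inner products now taken in $\cL$,
\begin{equation}\label{split}
\Err(\bar x)\le\sum_{j=1}^kc_j\inner{g^j}{q^j-q^*}
+\frac12\norm{\bar x-\bar q}^2-\frac12\norm{y^*}^2=\Sigma_\cN+\Sigma_\cM ,
\end{equation}
where the two terms collect the components in $\cN$ and in $\cM$. Using
$r_j=\theta_j$ and $1+\theta_j=\sigma_j\theta_j$, Algorithm \ref{alg1} gives
\[
\PN g^j=\frac{x^{j-1}-x^j}{2\sigma_j},\quad \PN q^j=\frac{x^{j-1}+x^j}2,\quad
\PM g^j=-y^{j-1}-d^j,\quad \PM q^j=\tilde y^{j-1}+\sigma_jd^j .
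\]
As $c_j=2c^2\sigma_j$ and $\bar x-\PN\bar q=c(x^k-x^*)$, the terms of $\Sigma_\cN$
telescope to $\frac{c^2}2\norm{x^*}^2$.

For $\Sigma_\cM$, define
\[
Y_j=y^j-\lambda_j\tilde y^j,\quad Y_j'=\lambda_jy^j-(1+c^2)\tilde y^j,\quad
\mathcal E_j=\tfrac12\norm{y^j}^2-\lambda_j\inner{y^j}{\tilde y^j}
+\tfrac{1+c^2}2\norm{\tilde y^j}^2 .
\]
All three vanish for $j=0$. Step 4 of the algorithm and \eqref{ident} give
\begin{gather*}
Y_j-Y_{j-1}=c_j\PM q^j,\qquad Y_j'-Y_{j-1}'=c_j\PM g^j,\\
\mathcal E_j-\mathcal E_{j-1}
=c_j\inner{y^{j-1}+d^j}{\tilde y^{j-1}+\sigma_jd^j}=-c_j\inner{\PM g^j}{q^j}.
\end{gather*}
Since $\lambda_k=c$, we have $Y_k'=cY_k-\tilde y^k$ and
$\mathcal E_k=\frac12\norm{Y_k}^2+\frac12\norm{\tilde y^k}^2$. Therefore
\[
\Sigma_\cM=-\mathcal E_k-\inner{Y_k'}{y^*}+\tfrac12\norm{Y_k+cy^*}^2
-\tfrac12\norm{y^*}^2
=\tfrac{c^2}2\norm{y^*}^2-\tfrac12\norm{\tilde y^k-y^*}^2 .
\]
Now \eqref{split} gives $\Err(\bar x)\le c^2R^2/2$.
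\end{proof}

We next turn Algorithm \ref{alg1} into a policy. By induction there are numbers
$a_{jl}$, $b_{jl}$, $\bar a_l$, depending only on the parameters, such that
\begin{equation}\label{linear}
z^j=J_{r_j}\Big(\sum_{l<j}\big(a_{jl}\PN z^l+b_{jl}\PM z^l\big)\Big),\qquad
\bar x=\sum_{l\le k}\bar a_l\PN z^l .
\end{equation}
We evaluate \eqref{linear} recursively, following the idea of
\cite{CG18,ZJ25,CCG25}.

\begin{algorithm}[H]
\caption{Nested Simulation of Algorithm \ref{alg1} with Batch Size $M$}\label{alg2}
\begin{algorithmic}
\STATE The procedure $\mathrm{Eval}(j,\omega)$ returns vectors $Z^1,\dots,Z^j$ as
follows.
\STATE \textbf{Step 1.} If $j=1$, return $Z^1=J_{r_1}(0,\omega)$. Otherwise obtain
$Z^1,\dots,Z^{j-1}$ from $\mathrm{Eval}(j-1,\omega)$.
\STATE \textbf{Step 2.} For each stage $i$, draw $M$ continuations of the first $i$
observations of $\omega$ and run $\mathrm{Eval}(j-1,\cdot)$ on each. Let
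$\hat Z^l_i$ be the mean of the stage-$i$ components of the $l$-th returned
vectors.
\STATE \textbf{Step 3.} Set
$Z^j=J_{r_j}\big(\sum_{l<j}[a_{jl}\hat Z^l+b_{jl}(Z^l-\hat Z^l)],\omega\big)$.
\STATE \textbf{Decision at stage $i$.} Draw $M$ continuations of the observed
history, run $\mathrm{Eval}(k,\cdot)$ on each, form $\hat Z_i^l$ as in Step 2, and
take $\hat x_i=\sum_l\bar a_l\hat Z^l_i$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Consider one of (A1)--(A4), and let $k\ge1$ and $\eps>\eps_k$. There is an $M$,
independent of $N$, of the dimensions and of the problem, for which Algorithm
\ref{alg2} has error at most $\eps$. Its budget is $M(MN+1)^{k-1}$, and it solves at
most $k$ subproblems per sampled scenario.
\end{theorem}

\begin{proof}
$\mathrm{Eval}(j,\omega)$ involves $(MN+1)^{j-1}$ scenarios, including $\omega$,
which gives the counts. Below, $C$ denotes constants depending only on $k$ and on
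the constants of the class. We have $\norm{J_{r_j}(0)}\le G/r_j$ in case (A1), and
$\norm{J_{r_j}(0)}\le2\norm{x^*}+\norm{y^*}/r_j$ otherwise. So \eqref{linear} gives
$\norm{z^j}\le C$.

Let norms now include the mean over the seed, and put $e_l=\norm{Z^l-z^l}$. The law
of $(\omega,Z^l)$ is the same in $\mathrm{Eval}(j,\omega)$ for all $j\ge l$. Given
$\omega$, the vector $\hat Z^l_i$ is the mean of $M$ independent vectors with the
law of $Z_i^l$ given $\mathscr F_i$. Summed over $i$, its squared biases are at
most $e_l^2$ in the mean, and its variances are at most $\norm{Z^l}^2/M$. Thus
\[
\norm{\hat Z^l-\PN z^l}\le e_l+M^{-1/2}\norm{Z^l}\le2e_l+CM^{-1/2}.
\]
Resolvents are nonexpansive, so $e_1=0$ and $e_j\le C\sum_{l<j}(e_l+M^{-1/2})$. It
follows that $\norm{\hat x-\bar x}\le CM^{-1/2}$.

The function $\Err$ is $G$-Lipschitz in case (A1), and $1$-Lipschitz in cases (A3)
and (A4). In case (A2), smoothness and $\norm{\nabla f(\bar x)}\le C$ give
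$\Err(\bar x+e)\le\Err(\bar x)+C\norm e+\frac L2\norm e^2$. By Theorem \ref{rates},
the error of the policy is at most $\eps_k+CM^{-1/2}$.
\end{proof}

The lower bounds rest on the next theorem. It provides a chain
$v_1\to w_1\to v_2\to\dots\to w_k\to v_{k+1}$ of random vectors. A sampled scenario
displays $v_1$. The step from $v_j$ to $w_j$ takes a projection onto $\cN$, and the
step from $w_j$ to $v_{j+1}$ is a stable decoding inside one scenario. The end of
the chain stays completely hidden until about $N^k$ scenarios have been seen.

\begin{theorem}\label{hide}
Let $k,\nu\ge1$ and $h\ge3$ be integers, let $\delta=2/h$, and let
$p_1,\dots,p_k\in(0,1)$ be multiples of $2^{-\nu}$. On the binomial tree, consider
either of two layouts.
\begin{itemize}
\item \emph{Scalar layout.} All $n_i=1$, the first $h$ coordinates are indexed by a
set $S$, and $\tau=\lfloor N/C_0\rfloor$ for a suitable $C_0=C_0(k,h,\nu)$.
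\item \emph{Vector layout.} $S$ is any nonempty finite set, $\R^{n_0}=\R^S$, the
other $n_i$ are suitably large, and $\tau=\lfloor(N-1)/(4hk(\nu+1))\rfloor$.
\end{itemize}
Suppose $\tau\ge1$. Then there is a random parameter $\zeta$ with finitely many
values, which determines a uniformly distributed \emph{secret} $s\in S$, a
\emph{record} $\rec^\zeta(\omega)$ for every $\omega$, and vectors
$v_1^\zeta,w_1^\zeta,\dots,v_k^\zeta,w_k^\zeta,v_{k+1}^\zeta\in\cL$, with the
following properties.
\begin{enumerate}[(i)]
\item $v_j^\zeta(\omega)$ and $w_j^\zeta(\omega)$ are nonnegative unit vectors
supported on coordinate sets $V_j(\omega)$ and $W_j(\omega)$. These sets are
pairwise disjoint and independent of $\zeta$, and $V_j\cup W_j$ is independent of
$\omega$. Moreover $V_{k+1}=S$, and $v_{k+1}^\zeta$ is the coordinate vector $e_s$.
\item $\sqrt{p_j}\,v_j^\zeta+\sqrt{1-p_j}\,w_j^\zeta\in\cN$ and
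$\sqrt{1-p_j}\,v_j^\zeta-\sqrt{p_j}\,w_j^\zeta\in\cM$ for $j\le k$.
\item $v_1^\zeta(\omega)$ is a function of $\omega$ and $\rec^\zeta(\omega)$. If
$v_{j+1}^\zeta(\omega)\ne v_{j+1}^{\zeta'}(\omega)$ with $1\le j\le k$, then
$\inner{w_j^\zeta(\omega)}{w_j^{\zeta'}(\omega)}\le\delta$.
\item The records of any set of at most $\tau^k$ scenarios are jointly independent
of $s$.
\end{enumerate}
\end{theorem}

We prove Theorem \ref{hide} in Section 5. For a given class, let
$\mathsf S(N,\eps)$ be the least budget with which error $\eps$ can be guaranteed on
all its $N$-stage problems. Let $\mathsf S_1(N,\eps)$ be the same quantity for the
unconstrained problems on the binomial tree with all $n_i=1$. Our main results are
the following.

\begin{theorem}\label{main}
Consider one of (A1)--(A3). Let $k\ge1$ and $\eps_{k+1}<\eps<\eps_k$. There is a
constant $C$, depending only on $\eps/\eps_0$ and, in (A3), on $L/\mu$, such that
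for all $N\ge C$,
\[
C^{-1}N^k\le\mathsf S_1(N,\eps)\le\mathsf S(N,\eps)\le CN^k .
\]
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{upper} with $k+1$ iterations. The lower bounds are
proved in Examples \ref{ex1}--\ref{ex3}.
\end{proof}

\begin{theorem}\label{mono}
Consider (A4) with $0<\eps\le R/4$. There is a constant $C$, depending only on
$\eps/R$, such that for all $N\ge C$,
\[
C^{-1}N^{R/\eps-7/2}\le\mathsf S(N,\eps)\le CN^{R/\eps-1}.
\]
The lower bound holds for unconstrained problems on the binomial tree with
$5r$-Lipschitz $F$ and decisions of unrestricted dimension.
\end{theorem}

\begin{proof}
For the upper bound, use Theorem \ref{upper} with $k=\lfloor R/\eps\rfloor$. For the
lower bound, use Example \ref{ex4} with $k=\lfloor R/\eps-5/2\rfloor$.
\end{proof}

\begin{remark}
For instance, in (A1) the accuracies $0.3\,GR$ and $0.1\,GR$ cost $\Theta(N)$ and
$\Theta(N^4)$ scenarios per decision. At a threshold $\eps=\eps_k$ in (A1)--(A3),
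our results only place the cost between the orders $N^{k-1}$ and $N^k$.
\end{remark}

\section{Worst-case Examples}

Each example is a family of unconstrained problems indexed by the parameter
$\zeta$ of Theorem \ref{hide}. We omit $\zeta$ from the notation when possible, and
write $\E_\zeta$ for the mean over $\zeta$. It suffices to bound $\E_\zeta\Err(x)$
from below for every fixed seed. Averaging over the seed then gives one problem on
which the policy has at least that error.

In Examples \ref{ex1}--\ref{ex3}, $|S|=h$ and the cost in scenario $\omega$ depends
on $\zeta$ only through $\rec(\omega)$. If the record is appended to $\xi_N$, the
cost becomes a known function and only the law is unknown. So the bounds also hold
under that convention. We use the scalar layout and assume
\begin{equation}\label{budget}
Q\le2^{-h}\tau^k .
\end{equation}
For fixed $k$, $h$ and $\nu$, the right-hand side has order $N^k$. Let $x_S\in\cL$
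be the part of $x$ on the coordinates $S$.

\begin{lemma}\label{indep}
For a fixed seed, $x_S$ is independent of $s$ as a random element of $\cL$. In the
vector layout this holds already for $Q\le\tau^k$.
\end{lemma}

\begin{proof}
Run the policy through the stages that carry $S$, along all histories in a fixed
order. There are fewer than $2^h$ such histories, and only one in the vector
layout. This deterministic procedure reads at most $\tau^k$ records and determines
$x_S$. A given transcript occurs exactly when certain fixed scenarios have certain
fixed records. By Theorem \ref{hide}(iv), this event is independent of $s$.
\end{proof}

For nonnegative numbers $a_j,b_j,a_j',b_j'$, define
\begin{equation}\label{qg}
q=\sum_{j=1}^{k+1}a_jv_j+\sum_{j=1}^kb_jw_j,\qquad
g=\sum_{j=1}^{k+1}a_j'v_j-\sum_{j=1}^kb_j'w_j .
\end{equation}
The numbers $|q|$, $|g|$ and $\inner gq$ depend neither on $\omega$ nor on $\zeta$.
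Put
\begin{gather*}
D(\omega)=\conv\{q^{\zeta'}(\omega)\mid\rec^{\zeta'}(\omega)=\rec^\zeta(\omega)\},\\
\eta(g)=\sum_{j=1}^k\big[a_{j+1}a_{j+1}'-(1-\delta)b_jb_j'\big]_+,\qquad
\Delta=\E_\zeta\E\dist(x,D).
\end{gather*}
The polytope $D(\omega)$ contains $q(\omega)$, and it depends on $\zeta$ only
through the record.

\begin{lemma}\label{chain}
\begin{enumerate}[(i)]
\item In every scenario, $\inner g{z-q}\ge-\eta(g)$ for all $z\in D$.
\item If $g-a_{k+1}'v_{k+1}\in\cM$ for all $\zeta$, then
\[
\big(|g|+a_{k+1}'h^{-1/2}\big)\Delta\ge\inner gq-\eta(g)-a_{k+1}a_{k+1}'h^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may take $z=q^{\zeta'}$, where $\zeta'$ gives the same record. Then
$v_1^{\zeta'}=v_1$, so
\[
\inner g{z-q}=\sum_{j=1}^k\Big[b_jb_j'\big(1-\inner{w_j}{w_j^{\zeta'}}\big)
-a_{j+1}a_{j+1}'\big(1-\inner{v_{j+1}}{v_{j+1}^{\zeta'}}\big)\Big].
\]
If $v_{j+1}^{\zeta'}=v_{j+1}$, the $j$-th term is nonnegative. Otherwise it is at
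least $(1-\delta)b_jb_j'-a_{j+1}a'_{j+1}$, by Theorem \ref{hide}(i) and (iii).

(ii) Taking $z=\Pi_Dx$ in (i) gives $|g|\dist(x,D)\ge\inner gq-\eta(g)-\inner gx$.
As $x\in\cN$, we have $\E\inner gx=a_{k+1}'\E\inner{e_s}{x_S}$. By Lemma
\ref{indep}, $\E_\zeta\E\inner{e_s}{x_S}\le h^{-1/2}\E_\zeta\E|x_S|$. Finally
$|x_S|\le a_{k+1}+\dist(x,D)$, since $|z_S|\le a_{k+1}$ for all $z\in D$.
\end{proof}

\begin{example}[Lipschitz costs]\label{ex1}
Take $p_j=1/2$, let all coefficients in \eqref{qg} equal $1$, and put
$f(x,\omega)=\dist(x,D(\omega))$. By Theorem \ref{hide}(ii), $q\in\cN$ and
$g-v_{k+1}\in\cM$. Thus $x^*=q$ is optimal with value $0$, and (A1) holds with $G=1$
and $R=\sqrt{2k+1}$. Here $\inner gq=1$, $|g|=\sqrt{2k+1}$ and $\eta(g)=2k/h$. Lemma
\ref{chain}(ii) gives
\begin{equation}\label{lip}
\E_\zeta\Err(x)=\Delta\ge\frac{1-2k/h-h^{-1/2}}{\sqrt{2k+1}+h^{-1/2}} .
\end{equation}
As $h\to\infty$, this tends to $(2k+1)^{-1/2}=\eps_k$. Given $\eps<\eps_k$, fix $h$
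so that it exceeds $\eps$. Then no policy satisfying \eqref{budget} has error
$\eps$.

The vector layout gives moderate constants. With $\nu=1$ and $h=36k^2$, the bound
\eqref{lip} is at least $(1-\frac7{18k})\eps_k>\eps_{k+1}$. Hence, for all $N,k\ge1$,
\[
\mathsf S\Big(N,\frac{GR}{2k+3}\Big)\ge\Big\lfloor\frac{N-1}{288k^3}\Big\rfloor^k .
\]
\end{example}

\begin{example}[Smooth costs]\label{ex2}
Use \eqref{trig} for $1\le j\le k+1$, and put $t_j=\sin((2j+1)\psi)$. In \eqref{qg}
take
\[
a_j=\sqrt{\sigma_j/t_{j-1}},\qquad b_j=\sqrt{\sigma_j/t_j},\qquad
a_j'=a_j/\sigma_j,\qquad b_j'=b_j/\sigma_j .
\]
Then $a_{j+1}a_{j+1}'=b_jb_j'=1/t_j$. Put $f(x,\omega)=\frac12\dist(x,D(\omega))^2$,
$L=1$ and $R=|q|$. Let $q_{(j)}$ and $g_{(j)}$ be the parts of $q$ and $g$ with index
$j$, so that $|q_{(j)}|=\sigma_j|g_{(j)}|$. Since $t_{j-1}+t_j=2\sin\varphi_j\cos\psi$,
\[
|g_{(j)}|^2=\frac{2\sin\psi}{t_{j-1}t_j}
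=\frac{\cot((2j-1)\psi)-\cot((2j+1)\psi)}{\cos\psi}\quad(j\le k),\qquad
|g_{(k+1)}|^2=\frac{c}{\cos\psi}.
\]
As $\cot((2k+1)\psi)=c$, telescoping gives
\begin{equation}\label{gq}
|g|^2=1/\sin\psi=1/t_0=\inner gq .
\end{equation}

By Theorem \ref{hide}(ii), on the plane spanned by $v_j$ and $w_j$ the operator
$\PM$ is the orthogonal projection onto $\sqrt{1-p_j}\,v_j-\sqrt{p_j}\,w_j$. Let the
dyadic numbers $p_j$ tend to $t_{j-1}/(t_{j-1}+t_j)$, and let $h\to\infty$. All
limits below concern coefficients in the basis $v_j,w_j$, so they do not involve
$N$. The direction of projection tends to that of $g_{(j)}$, and
\[
\frac{\inner{q_{(j)}}{g_{(j)}}}{|g_{(j)}|^2}
=\sigma_j\frac{t_j-t_{j-1}}{t_j+t_{j-1}}=\cos\varphi_j\qquad(j\le k).
\]
Since $\PM v_{k+1}=0$ and $\cos\varphi_{k+1}=0$, it follows that
\[
\PM q\to\sum_{j=1}^{k+1}\cos\varphi_j\,g_{(j)},\qquad
\tilde g:=\PM g+g_{(k+1)}\to g,\qquad\eta(\tilde g)\to0 .
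\]

Near the limit, $\PM q$ and $\tilde g$ have the form of $g$ in \eqref{qg}, and
$\eta(\PM q)=0$ because $\cos\varphi_{j+1}<\cos\varphi_j$. Lemma \ref{chain}(i) then
shows that $\Pi_D(\PN q)=q$, so $\nabla f(\PN q)=-\PM q$. Thus (A2) holds with
$x^*=\PN q$ and $y^*=\PM q$, and the optimal value is $\frac12\norm{\PM q}^2$.
Lemma \ref{chain}(ii) for $\tilde g$, together with \eqref{gq}, gives
$\Delta\ge|g|-o(1)$. By Jensen's inequality,
\[
\E_\zeta\Err(x)\ge\frac{\Delta^2-\norm{\PM q}^2}2
\ge\frac12\sum_{j=1}^{k+1}\sin^2\varphi_j\,|g_{(j)}|^2-o(1)
=\frac{c^2}2|q|^2-o(1)=\eps_k-o(1).
\]
Given $\eps<\eps_k$, fix the $p_j$ and $h$ so that this exceeds $\eps$. Then no policy
satisfying \eqref{budget} has error $\eps$.
\end{example}

\begin{example}[Strongly convex costs]\label{ex3}
Normalize $\mu L=1$, so that $\mu=(1-\rho)/(1+\rho)$. Take $p_j=1/2$ and
$\hat\rho=\rho\sqrt{1-\delta}$. Put $t_j=R\sqrt{1-\rho^2}\,\hat\rho^{\,j-1}$ for
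$j\le k$, $t_{k+1}=R\hat\rho^{\,k}$, and
\[
x^*=\sum_{j=1}^kt_j\frac{v_j+w_j}2+t_{k+1}v_{k+1}\in\cN,\qquad
y^*=\sum_{j=1}^kt_j\frac{v_j-w_j}2\in\cM .
\]
Then $\norm{x^*}^2+\norm{y^*}^2=\sum_jt_j^2\le R^2$. Define
\[
q=\frac{Lx^*+y^*}{L-\mu},\qquad g=q-x^*=\frac{\mu x^*+y^*}{L-\mu},\qquad
f(x,\omega)=\frac\mu2|x|^2+\frac{L-\mu}2\dist(x,D(\omega))^2 .
\]
The vectors $q$ and $g$ have the form \eqref{qg}. Up to the common factor
$(L-\mu)^{-2}$,
\[
a_ja_j'=\frac{t_j^2}{1-\rho^2},\qquad b_jb_j'=\frac{\rho^2t_j^2}{1-\rho^2}
\quad(j\le k),\qquad a_{k+1}a_{k+1}'=t_{k+1}^2 .
\]
So $\eta(g)=0$, and Lemma \ref{chain}(i) gives $\Pi_Dx^*=q$. Hence
$\nabla f(x^*)=Lx^*-(L-\mu)q=-y^*$, and (A3) holds. Let $\bar e$ be the mean of the
vectors $e_{s'}$, $s'\in S$. Since $|e_s-\bar e|\le1$, Lemma \ref{indep} gives
\[
\E_\zeta\Err(x)\ge\E_\zeta\E\inner{t_{k+1}e_s-x_S}{e_s-\bar e}
=(1-1/h)\,R\hat\rho^{\,k}.
\]
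This tends to $\eps_k$ as $h\to\infty$, and we conclude as before.
\end{example}

The last example closes the chain into a loop with negative feedback. This device
comes from the fixed-point lower bound of Park and Ryu \cite{PR22}. Here each
scenario has to recognize the secret without revealing it, which is why $S$ is very
large.

\begin{example}[Monotone operators]\label{ex4}
Take $r=1$, $p_j=1/2$, and the vector layout in which $S$ is the set of all maps
$\Omega\to\{1,\dots,h\}$. Assume $Q\le\tau^k$. Put $\vartheta=\sqrt{1-\delta}$ and
$a=1+\vartheta^k$.

Fix $\omega$ and $j\le k$, and consider the assignment
$tw_j^\zeta\mapsto\vartheta tv_{j+1}^\zeta$ for all $\zeta$ and all $t\ge0$. It is
well defined and nonexpansive. This is clear for a pair with
$v_{j+1}^\zeta=v_{j+1}^{\zeta'}$. For any other pair,
\[
|tw_j^\zeta-t'w_j^{\zeta'}|^2\ge(1-\delta)(t^2+t'^2)
\ge\vartheta^2|tv_{j+1}^\zeta-t'v_{j+1}^{\zeta'}|^2 .
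\]
Extend it by Lemma \ref{known}(ii) and take positive parts. This gives a
nonexpansive map $\Phi_j:\R^{W_j}\to\R_+^{V_{j+1}}$ that does not depend on $\zeta$.
Define
\[
\Lambda(u)=\Big(\sum_{s'\in S:\ s'(\omega)=s(\omega)}[u(s')]_+^2\Big)^{1/2},\qquad
\Gamma(u)=\big(a-\Lambda(u)\big)v_1+\sum_{j=1}^k\Phi_j(u_{W_j}).
\]
The summands read disjoint sets of coordinates and write to disjoint sets, so
$\Gamma$ is nonexpansive. Let $B$ be the operator with $2J_1-I=\Gamma$. It depends
on $\zeta$ only through $\rec(\omega)$ and $s(\omega)$.

The equation $u+\Gamma(u)=2z$ can be solved successively: $u=2z$ on each $W_j$, then
$u_S=2z_S-\Phi_k(2z_{W_k})$, and these parts determine $\Gamma(u)$. Thus $\Gamma(u)$
is a $\sqrt{12}$-Lipschitz function of $z$, and $B$ is the $5$-Lipschitz map
$F(z)=z-\Gamma(u)$. The reflection $\Theta$ exchanges $v_j$ and $w_j$ and fixes
$v_{k+1}$. Hence $u^*=\sum_{j\le k}\vartheta^{j-1}w_j+\vartheta^kv_{k+1}$ is fixed by
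$T=\Theta\Gamma$. By \eqref{resid}, (A4) holds with $x^*=\PN u^*$, $y^*=-\PM u^*$ and
$R=\sqrt{k+1}$.

Let $x\in\cN$ and $y\in\cM$, and put $u=x-y$, $g=\Gamma(u)$ and $d=u-\Theta g$. By
\eqref{resid}, $\norm d=2\norm{x-J_1u}$. The subscript $[j]$ denotes restriction to
$V_j\cup W_j$ for $j\le k$, and to $S$ for $j=k+1$. These restrictions commute with
$\Theta$. Put $E_j=\norm{g_{[j]}-a\vartheta^{j-1}v_j}$. Then
$E_1=\norm{\Lambda(u)}$ and
\[
E_{j+1}\le\norm{u_{[j]}-a\vartheta^{j-1}w_j}\le E_j+\norm{d_{[j]}}\quad(j\le k),
\qquad |x_0-a\vartheta^ke_s|\le E_{k+1}+\norm{d_{[k+1]}},
\]
the latter because $x=\PN g+\PN d$. Next, $u=2x-g-\Theta d$ and $g_{[k+1]}\ge0$. The
function $\Lambda$ is nondecreasing, positively homogeneous and $1$-Lipschitz in
$u_S$, so $\norm{\Lambda(u)}\le2\norm{\Lambda(x)}+\norm{d_{[k+1]}}$. Add these
inequalities, apply the Cauchy--Schwarz inequality and minimize over $y$. This gives
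\begin{equation}\label{loop}
2\sqrt{k+4}\,\Err(x)\ge|x_0-a\vartheta^ke_s|-2\norm{\Lambda(x)}
\ge A-4\norm{\Lambda(x)},\qquad A=\big(|x_0|^2+a^2\vartheta^{2k}\big)^{1/2}.
\end{equation}
The last step uses $\inner{x_0}{e_s}\le\norm{\Lambda(x)}\le|x_0|$ and
$\sqrt{A^2-t}\ge A-t/A$ for $0\le t\le A^2$.

Now condition on the transcript of stage $0$, which fixes $x_0$. It prescribes the
records and the values of $s$ at no more than $Q$ fixed scenarios. By Theorem
\ref{hide}(iv), $s(\omega)$ remains uniform at every other scenario. So the
conditional mean of $\norm{\Lambda(x)}^2$ is at most $\kappa^2|x_0|^2$, where
$\kappa^2=1/h+Q2^{-N}$. If $\kappa\le1/4$, then \eqref{loop} yields
\[
\E_\zeta\Err(x)\ge\frac{(1-4\kappa)\,a\vartheta^k}{2\sqrt{k+4}} .
\]
For large $h$ and $N$, this is arbitrarily close to
$R/\sqrt{(k+1)(k+4)}>R/(k+\frac52)$. Consequently, for a fixed large $h$ and all
large $N$, an error $\eps\le R/(k+\frac52)$ requires $Q>\tau^k$.
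\end{example}

\section{The Proof of Theorem \ref{hide}}

The proof has four steps. Step 1 is a standard ramp version \cite{BM84} of
secret sharing \cite{S79}, built from a random linear code as in \cite{CCGHV07}.
The addition of a codeword to random pads in Step 2 is borrowed from fuzzy
commitment \cite{JW99}. Throughout, $m=4h\tau$ and $\FF$ is the field with $2^{8h}$
elements, so that $|\FF|^\tau=2^{2m}$.

Step 1. We construct the shares of a secret. There are matrices
$A_1\in\FF^{m\times\tau}$ and $A_2\in\FF^{m\times2\tau}$ such that
\begin{enumerate}[(a)]
\item $A_1a+A_2b$ has fewer than $4\tau=m/h$ zero entries whenever $a\ne0$;
\item any $\tau$ rows of $A_2$ are linearly independent.
\end{enumerate}
Indeed, choose the matrices uniformly. By a union bound, (a) fails with probability
at most $|\FF|^{3\tau}2^m|\FF|^{-4\tau}=2^{-m}$, and (b) fails with probability at most
$2^m|\FF|^\tau|\FF|^{-2\tau}=2^{-m}$.

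For a secret $a\in\FF^{\tau\times\ell}$, draw $b\in\FF^{2\tau\times\ell}$ uniformly.
The \emph{shares} $\mathsf k_1,\dots,\mathsf k_m\in\FF^\ell$ are the rows of
$A_1a+A_2b$. By (a), the shares of two different secrets agree at fewer than $m/h$
positions. By (b), any $\tau$ shares are jointly uniform, whatever the secret is.

Step 2. We place the shares on a tree of depth $m$, which we call a \emph{block}. Let
$Z=\mathbb Z/2^\nu\mathbb Z$, and let $p\in(0,1)$ be a multiple of $2^{-\nu}$. A path
is a sequence of dice $\eta=(\eta_1,\dots,\eta_m)\in Z^m$. Position $t$ has the
\emph{slots} $(t,l)$, $l\in Z$. On the path $\eta$, the slot $(t,l)$ is \emph{open} if
$l-\eta_t\in\{1,\dots,p2^\nu\}$, and \emph{closed} otherwise. Exactly a fraction $p$ of
the slots at each position is open, and each slot is open with probability $p$.

For every node $\eta_{<t}\in Z^{t-1}$ and every $l\in Z$, draw an independent uniform
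pad $\mathsf a(\eta_{<t},l)\in\FF^\ell$. Along a path, put
\[
\mathsf r_{t,l}=
\begin{cases}
\mathsf a(\eta_{<t},l),&(t,l)\text{ open},\\
\mathsf a(\eta_{<t},l)+\mathsf k_t,&(t,l)\text{ closed},
\end{cases}
\qquad\mathsf r_t=(\mathsf r_{t,l})_{l\in Z},
\]
and $\mathsf r_t=0$ for $t\le0$. The \emph{record} of the path is
$(\mathsf r_1,\dots,\mathsf r_m)$. The \emph{label} of the slot $(t,l)$ is
\[
\big(\mathsf a(\eta_{<t},l),\ \mathsf r_{t-1},\dots,\mathsf r_{t-h}\big).
\]
A block has the following three properties.
\begin{enumerate}
\item[(P1)] A label at position $t$ depends on the path only through $\eta_{<t}$. The
path and its record determine the labels of all open slots.
\item[(P2)] Take two realizations with different secrets, and one path. There are at
most $2m/h$ positions at which some closed slot has the same label in both.
\item[(P3)] The joint law of the records of any set of at most $\tau$ paths does not
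depend on the secret.
\end{enumerate}

Property (P1) is immediate. For (P2), call such a position a coincidence. Fewer than
$m/h$ coincidences have $\mathsf k_t=\mathsf k_t'$. At any other coincidence, some
closed slot has equal pads and different shares, so $\mathsf r_t\ne\mathsf r_t'$. Then
all labels at the positions $t+1,\dots,t+h$ differ. Hence any $h$ consecutive
positions contain at most one coincidence of this second kind, and there are at most
$m/h$ of them.

For (P3), note that the union of the paths has fewer than $\tau$ branching nodes.
Given the shares, the record entries produced at different nodes are independent. A
node that does not branch produces a single vector $\mathsf r_t$, which is uniform. At
a branching node $\eta_{<t}$, the law of the entries depends only on $\mathsf k_t$. So
the conditional law of the records depends on fewer than $\tau$ fixed shares, and these
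are uniform by Step 1.

Step 3. We compose $k$ blocks and prove (iv). The blocks are numbered $k,k-1,\dots,1$ in
the order of time. Block $j$ has the dice $\eta^j\in Z^m$ and the parameters $p_j$ and
$\ell_j$. Choose the least $\ell_k\ge1$ for which $S$ embeds in
$\FF^{\tau\times\ell_k}$, and put $\ell_{j-1}=4h2^\nu\ell_j$. A record of block $j$ has
$m2^\nu\ell_j=\tau\ell_{j-1}$ entries, so it can serve as a secret for block $j-1$.

Draw $s\in S$ uniformly and build block $k$ with the secret $s$. For $j<k$ and every
value of $(\eta^k,\dots,\eta^{j+1})$, build a copy of block $j$ with fresh randomness.
Its secret is the record of block $j+1$ on that path. Let $\zeta$ consist of $s$ and all
this randomness, and let $\rec^\zeta$ be the record of block $1$.

We claim that, below a copy of block $j$, the joint law of the final records on any set
of at most $\tau^j$ paths does not depend on the secret of that copy. For $j=1$ this is
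(P3). For $j>1$, group the paths by $\eta^j$, and call a group heavy if it has more than
$\tau^{j-1}$ members. Fewer than $\tau$ groups are heavy. Given the randomness of block
$j$, the groups are independent. By induction, the law of a group that is not heavy does
not depend on the secret passed to it. So the conditional law of all final records
depends only on the block-$j$ records of the heavy groups. By (P3), the law of these does
not depend on the secret. This proves the claim, and the case $j=k$ is (iv).

Step 4. We define the vectors and prove (i)--(iii). Give each slot $(t,l)$ of block $j$
its own set of coordinates, one for each of the $|\FF|^{\ell_j(1+h2^\nu)}$ possible
labels. All copies of block $j$ share these coordinates. Assign coordinates to stages in
the following order. First comes $S$. Then come the positions $(j,t)$ in the order of
time, each followed by $\nu$ idle stages. The $\nu$ coins observed at these idle stages
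form the die $\eta^j_t$. Any remaining stages are also idle, and every idle stage carries
one unused coordinate.

In the vector layout, $S$ and each position occupy one stage. This takes
$1+km(\nu+1)\le N$ stages. In the scalar layout, each coordinate occupies one stage.
Here $\ell_k=1$, because $|S|=h\le|\FF|$. So the number of coordinates of a position is
at most some $C_1=C_1(k,h,\nu)$. We need at most $h+4hk\tau(C_1+\nu)$ stages, and this is
at most $N$ if $C_0=h+4hk(C_1+\nu)$.

Let $e_{j,t,l}(\omega)$ be the coordinate vector of the label that the slot has on the
path of $\omega$. Put $v_{k+1}=e_s$ and
\[
v_j=\big(p_jm2^\nu\big)^{-1/2}\sum_{(t,l)\text{ open}}e_{j,t,l},\qquad
w_j=\big((1-p_j)m2^\nu\big)^{-1/2}\sum_{(t,l)\text{ closed}}e_{j,t,l}.
\]
Then (i) holds, with $V_j$ and $W_j$ the coordinates of the open and of the closed slots.
Up to constant factors, the two vectors in (ii) are
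\[
\sum_{t,l}e_{j,t,l}\qquad\text{and}\qquad
\sum_{t,l}\big(\mathbf 1_{\{(t,l)\text{ open}\}}-p_j\big)e_{j,t,l}.
\]
By (P1), $e_{j,t,l}$ is measurable at the stages that carry its coordinates. The die
$\eta_t^j$ is independent of the information available at those stages. Hence the first
vector lies in $\cN$ and the second in $\cM$, which proves (ii).

By (P1) again, $v_j(\omega)$ is determined by $\omega$ and the record of block $j$, for
$j\le k$. The case $j=1$ is the first assertion of (iii). It also follows that, if
$v_{j+1}^\zeta(\omega)\ne v_{j+1}^{\zeta'}(\omega)$, the copy of block $j$ on the path of
$\omega$ has different secrets under $\zeta$ and $\zeta'$. By (P2), at most a fraction
$2/h$ of its closed slots then carry equal labels. That is,
$\inner{w_j^\zeta(\omega)}{w_j^{\zeta'}(\omega)}\le\delta$, and Theorem \ref{hide} is
proved. \qed

\end{document}
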